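\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,mathtools}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Typical sumsets of arbitrary codes and the\\ low-noise capacity for decoding integer sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $L$ users send codewords with entries in a finite set of integers, and that a receiver wants their entry-wise integer sum. How large can the rates be if no restriction is placed on the codes? We answer this question for every memoryless multiple access channel that is sufficiently close to the noiseless adder channel. The sum capacity is the maximum of $\sum_jH(U_j)-L\,H(U_1+\cdots+U_L|Y)$ over independent inputs, and the admissible noise level depends only on $L$ and the input alphabet size. For the two-user binary adder channel with erasure probability $\epsilon\le 1/30$, the capacity per user is $1-3\epsilon/2$ bits; the cut-set bound of $1-\epsilon$ bits per user is not attained for any $0<\epsilon<1$. The converse rests on an entropy inequality for sums of arbitrary independent vectors. The same inequality shows that the typical sumset size found by Zhu and Gastpar for random linear codes is a lower bound for all codes, linear or not, that look uniform on a large enough random fraction of their coordinates. For two binary codes, a fraction of $4/5$ suffices.
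\end{abstract}

\section{Introduction}
\label{sec:intro}

Algebraic codes allow a receiver to recover a sum of codewords without recovering the summands. The idea goes back to K\"orner and Marton \cite{KM} and underlies compute-and-forward \cite{NG11}. If the channel is linear over a finite field and the receiver wants the sum in that field, then linear codes meet the cut-set bound \cite{NG07}. On a general discrete multiple access channel (MAC), nested linear codes achieve rates of the form
\begin{align}
R_j<H(U_j)-H(W|Y),
\label{eq:intro}
\end{align}
where $W$ is the sum of the independent inputs $U_j$ and $Y$ is the output \cite{PP,LFPNG}. These rates usually fall short of the cut-set bound. Sen, Lim and Kim \cite{SLK} studied the best rates of the underlying random ensembles, but a converse for an ensemble does not exclude better codes. Zhu, Lim and Gastpar \cite{ZLG} proved a tension between computation and multiple access that holds for all codes; it does not determine the capacity.

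Zhu and Gastpar \cite{ZG} related the loss in (\ref{eq:intro}) to the size of a sumset. They added two codewords of a random linear code of rate $R$ over $\mathbb F_q$ as integer vectors. The sum concentrates on a \textit{typical sumset} with exponent $\min\{2R,R+D\}$, where $D=H(U_1+U_2)-\log q$ for uniform $U_1,U_2$. With uniform inputs, (\ref{eq:intro}) reads $R+D<I(W;Y)$: the typical sumset has to fit through the channel. They also observed that some codes have much smaller typical sumsets. This leaves a basic question. Is $D$ the price of one coding scheme, or must every code pay it?

Known sumset inequalities do not decide the matter. They bound the entropy \cite{Tao,HAT,Wang} or the cardinality \cite{GR} of a sum by the corresponding quantities for the summands. Consider, however, the binary code that is unconstrained on $Rn$ coordinates and zero on the others. The sum of two codewords has entropy $3Rn/2$ bits, less than $(R+D)n=(R+1/2)n$. The binary adder channel with erasure probability $\epsilon$ carries $3(1-\epsilon)/2$ bits per use. Comparing this with a sumset bound that depends only on $R$ can therefore give no more than $R\le1-\epsilon$, which is the cut-set bound. A better converse has to show that a code with a small sumset also makes poor use of the channel.

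In this paper we prove such a trade-off (Theorem \ref{thm:sumset}). As a consequence, (\ref{eq:intro}) gives the exact sum capacity for decoding the integer sum over every MAC in a neighborhood of the noiseless adder channel (Theorem \ref{thm:capacity}). The number of users and the finite input alphabet are arbitrary, and they determine the size of the neighborhood. The noise need not be additive or symmetric, and the codes need not have any structure. As far as we know, this is the first proof that (\ref{eq:intro}) is optimal among all codes on finite-input channels where it does not meet the cut-set bound. For the binary erasure example we obtain the explicit range $\epsilon\le1/30$ (Theorem \ref{thm:binary}). We do not determine the capacity at high noise, nor the entire capacity region.

The proof introduces an observer who sees the sum on a random set of coordinates and all summands but one on the remaining coordinates. This is in the spirit of the auxiliary receivers of Gohari and Nair \cite{GN}. We compare this observer with two different erasure channels, by adding an error term to a tensorization argument of Samorodnitsky \cite{Sam} and of Polyanskiy and Wu \cite{PW}. The main point is that each comparison controls the error term of the other. For this reason the result is exact at a fixed noise level.

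\section{Typical sumsets of arbitrary codes}
\label{sec:sumsets}

This section states the sumset inequality and its consequences for typical sumsets.

\subsection{Preliminaries and notations}

Logarithms are natural unless a quantity is stated in bits, and $[a:b]=\{a,\ldots,b\}$. Fix a set $\mathcal U$ of $q\ge2$ integers and a number $L\ge2$ of users. A \textit{letter} is an element $x$ of $\mathcal U^L$. We write $w(x)=x_1+\cdots+x_L$ and $\mathcal W=w(\mathcal U^L)$.

Let $\ve T_1,\ldots,\ve T_L$ be independent random vectors in $\mathcal U^n$ with arbitrary distributions. Their $i$-th entries form the letter $X_i=(T_{1,i},\ldots,T_{L,i})$. Put $\ve X=(X_1,\ldots,X_n)$, $\ve W=\sum_j\ve T_j$ and $\ve T_{-j}=(\ve T_k)_{k\ne j}$. A subscript $A\subseteq[1:n]$ denotes restriction to $A$. The random set $A_\theta$ contains each index with probability $\theta$, independently of everything else. A random set is regarded as part of any observation in which it occurs.

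Fix a \textit{reference distribution} $P=p_1\times\cdots\times p_L$ on $\mathcal U^L$ with full support. An \textit{observation} $O$ is the output of some channel with input $\ve X$. Its \textit{deficiency} $\Delta(O)$ is the relative entropy between its actual distribution and the distribution it has when $\ve X\sim P^n$. All deficiencies are finite, and processing an observation cannot increase its deficiency. The difference
\[
\Delta(O|O'):=\Delta(O,O')-\Delta(O')
\]
is a conditional relative entropy, so it is nonnegative. If $O$ and $O''$ are conditionally independent given $O'$ \textit{under the reference distribution}, then
\begin{align}
\Delta(O|O',O'')-\Delta(O|O')=I(O;O''|O')\ge0,
\label{eq:cond}
\end{align}
where the mutual information refers to the actual distribution.

We shall use three functions on $[0,1]$:
\[
\Delta_j(\theta):=\Delta(\ve T_{j,A_\theta}),\qquad
\Delta_W(\theta):=\Delta(\ve W_{A_\theta}),\qquad
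\Gamma(\theta):=\Delta(\ve X_{A_\theta}|\ve W).
\]
For example, if $P$ is uniform, then $\Delta(\ve T_j)=n\log q-H(\ve T_j)$, and $\Delta_j(\theta)$ is the average entropy missing from a random fraction $\theta$ of the coordinates of $\ve T_j$.

For a channel $\mathsf E$ acting on one letter and a distribution $\nu$ on $\mathcal U^L$, let $d_{\mathsf E}(\nu)=\KL(\nu\mathsf E\|P\mathsf E)$. We write $d_X$, $d_W$ and $d_{-j}$ when the output is $x$, $w(x)$ and $(x_k)_{k\ne j}$, respectively. An inequality between such functions is meant for all $\nu$, including those that are not products.

\begin{lemma}[A single-letter inequality]
\label{lem:rho}
If $P(x)\ge\pi>0$ for all $x$, then
\begin{align}
d_W+d_{-j}\le(1+\rho)\,d_X\qquad\text{for all }j
\label{eq:rho}
\end{align}
holds with $\rho=1-\pi^2/(8L^2)$. If $\mathcal U=\{0,1\}$, $L=2$ and $P$ is uniform, it holds with $\rho=3/4$.
\end{lemma}

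Inequalities of this kind are a standard form of hypercontractivity \cite{AG,Nair}. We give a proof in Appendix \ref{app:rho}. For $\rho\in(0,1)$ satisfying (\ref{eq:rho}), define
\begin{align}
\theta_0:=\frac1{2-\rho},\qquad \beta_0:=1-\theta_0,\qquad t_0:=(1-\rho)\beta_0 .
\label{eq:constants}
\end{align}

\subsection{Problem statement and main results}

A \textit{code} is any nonempty subset $\mathcal C_j$ of $\mathcal U^n$, and its rate is $\frac1n\log|\mathcal C_j|$. When codes are given, $\ve T_j$ is uniform on $\mathcal C_j$.

\begin{definition}[Typical sumset \cite{ZG}]
For sequences of codes $\mathcal C_1,\ldots,\mathcal C_L$ indexed by $n$, a typical sumset is a sequence of sets $\mathcal K\subseteq\mathcal C_1+\cdots+\mathcal C_L$ with $\mathbb P\{\ve W\in\mathcal K\}\to1$.
\end{definition}

Let $D:=H(U_1+\cdots+U_L)-\log q$, where the $U_j$ are independent and uniform on $\mathcal U$. We want to know to what extent $H(\ve W)\ge H(\ve T_j)+nD$ holds for arbitrary codes. If $P$ and all the entries $T_{k,i}$ are uniform, this inequality is the same as $\Delta(\ve W)\le\Delta(\ve T_j)$. The next theorem bounds the amount by which it can fail.

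\begin{theorem}[Sumset inequality]
\label{thm:sumset}
Let $\rho\in(0,1)$ satisfy (\ref{eq:rho}). For every $n$, all independent $\ve T_1,\ldots,\ve T_L$, every $j$ and every $t\in[0,t_0]$,
\begin{align}
\Delta(\ve W)&\le\Delta(\ve T_j)+\rho\,\Delta_j(\theta_0)+\sum_{k\ne j}\Delta_k(\theta_0)-\Gamma(\beta_0),
\label{eq:first}\\
\Delta(\ve W)-\Delta_W(1-t)&\le\Delta(\ve T_j)-\Delta_j(\theta_0)+\frac{\rho t}{t_0}\,\Gamma(\beta_0).
\label{eq:second}
\end{align}
\end{theorem}

The proof is in Section \ref{sec:proof}. Inequality (\ref{eq:first}) says that an unusually small sumset can be detected on a random fraction $\theta_0<1$ of the coordinates. In (\ref{eq:second}) the term $\Delta_W(1-t)$ measures how poorly the sum uses an erasure channel. Notice that $\Delta_j(\theta_0)$ and $\Gamma(\beta_0)$ occur with opposite signs in the two inequalities.

\begin{definition}[Uniformity on a random fraction]
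A sequence of codes $\mathcal C_j$ is \textit{$\theta$-uniform} if $\Delta_j(\theta)=o(n)$ for the uniform reference distribution.
\end{definition}

\begin{corollary}[Size of typical sumsets]
\label{cor:size}
Let $\theta_0$ correspond to the uniform reference distribution. Let $\mathcal C_1,\ldots,\mathcal C_L$ be $\theta_0$-uniform sequences of codes whose largest rate tends to $R$. Then
\[
H(\ve W)\ge n(R+D)-o(n),\qquad |\mathcal K|\ge e^{n(R+D)-o(n)}
\]
for every typical sumset $\mathcal K$. If $q$ is prime, $\mathcal U=[0:q-1]$ and the codes are cosets of nested linear codes over $\mathbb F_q$, then $H(\ve W)=n(R+D)+o(n)$ and some typical sumset has size $e^{n(R+D)+o(n)}$.
\end{corollary}

\begin{IEEEproof}
We first show that the empirical distribution of $X_1,\ldots,X_n$ tends to $P$ in probability. Let $A=A_{\theta_0}$ and $\delta>0$. Consider the event that the number of occurrences of some letter $x$ in $\ve X_A$ differs from $\theta_0nP(x)$ by more than $\delta n$. Its reference probability is at most $e^{-cn}$ for some $c>0$ and large $n$. By data processing, its actual probability is at most $(\Delta(\ve X_A)+\log2)/(cn)$. This tends to zero, because $\Delta(\ve X_A)=\sum_j\Delta_j(\theta_0)=o(n)$. Given $\ve X$, the counts in $\ve X_A$ are $\theta_0$ times the counts in $\ve X$, up to $o(n)$ in probability. The claim follows.

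Let $P_W$ be the distribution of the sum under $P$. We conclude that $-\frac1n\sum_i\log(qP_W(W_i))$ tends to $D$ in probability and in mean. By (\ref{eq:first}), $\Delta(\ve W)\le n\log q-H(\ve T_j)+o(n)$ for every $j$. Hence
\[
H(\ve W)=-\E\sum_i\log P_W(W_i)-\Delta(\ve W)\ge H(\ve T_j)+nD-o(n).
\]
Every typical sumset satisfies $H(\ve W)\le\log|\mathcal K|+o(n)$, which proves both lower bounds.

In the linear case, $\ve W\bmod q$ lies in a fixed coset of the largest code. The products $\prod_iqP_W(w_i)$ add up to one over the vectors $\ve w$ with a given residue modulo $q$. Thus at most $e^{n(D+\delta)}$ of these vectors have product at least $e^{-n(D+\delta)}$. Letting $\delta$ tend to zero slowly gives a typical sumset of the stated size, and with it the upper bound on $H(\ve W)$.
\end{IEEEproof}

\subsection{The binary case}

For $\mathcal U=\{0,1\}$, $L=2$ and uniform $P$, Lemma \ref{lem:rho} gives
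\begin{align}
\rho=\tfrac34,\qquad\theta_0=\tfrac45,\qquad\beta_0=\tfrac15,\qquad t_0=\tfrac1{20}.
\label{eq:binaryconstants}
\end{align}
Corollary \ref{cor:size} then applies to explicit codes. Kudekar et al.\ \cite{KKMPSU} proved the following for binary linear codes with doubly transitive permutation groups whose rates tend to $R\in(0,1)$ bits. If the other coordinates are revealed independently with probability $\theta<R$, the conditional entropy of a given coordinate tends to one bit. By the chain rule, such codes are $\theta$-uniform. Therefore Reed--Muller codes and extended primitive narrow-sense BCH codes with $4/5<R<1$ have a smallest typical sumset of size $2^{n(R+1/2)+o(n)}$. This is the size that \cite{ZG} calls \textit{normal}.

\subsection{Linear codes with small sumsets}

The small sumset exhibited in \cite[Remark 2]{ZG} comes from a code that corrects no errors. At small dimension this is not necessary. In particular, $\theta_0$ in Corollary \ref{cor:size} cannot be replaced by an arbitrary positive number, even if $R>D$.

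\begin{proposition}[Good codes with small sumsets]
For every $\delta>0$ there is $\theta>0$ such that, for all large $n$ and every prime $q$, some linear code $\mathcal C\subseteq\mathbb F_q^n$ has $|\mathcal C+\mathcal C|\le e^{\delta n}|\mathcal C|$ and is uniform on every set of $k=\lfloor\theta n\rfloor$ coordinates. If $q>2^{n+1}$, the code can be chosen maximum distance separable with dimension $k$.
\end{proposition}

\begin{IEEEproof}
We use a sparse expanding matrix, as in \cite{SS}. Let $r=\lceil\alpha n\rceil$ with $\alpha>0$ small. Let each row of an $n\times r$ integer matrix $\ve G$ be the sum of three independent random unit vectors. If $s$ rows form a minimal dependent set over some field, then they choose no column exactly once, so they use at most $3s/2$ columns. The probability that some $s$ rows use so few columns is at most
\[
\binom ns\binom r{\lfloor3s/2\rfloor}\Big(\frac{3s}{2r}\Big)^{3s}\le\big(c_\alpha\sqrt{s/n}\big)^s,
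\]
where $c_\alpha$ depends only on $\alpha$. For small $\theta$ the sum over $1\le s\le k$ is less than one. Fix $\ve G$ such that any $k$ rows are independent over every field, and let $\mathcal C=\{\ve G\ve u\bmod q:\ve u\in[0:q-1]^r\}$.

The integer sum of two codewords equals their sum modulo $q$ plus $q$ times the carry vector
\[
\lfloor\ve G(\ve u+\ve u')/q\rfloor-\lfloor\ve G\ve u/q\rfloor-\lfloor\ve G\ve u'/q\rfloor .
\]
For $\ve v\in[0,2)^r$, the vector $\lfloor\ve G\ve v\rfloor$ is determined by membership in $5n$ half-spaces of $\mathbb R^r$. It therefore takes at most $\sum_{i\le r}\binom{5n}{i}\le(5en/r)^r$ values. So there are at most $(5en/r)^{3r}\le e^{\delta n}$ carry vectors if $\alpha$ is small. This proves the bound for $\mathcal C$ and for each of its linear subcodes. Finally, let $\ve M$ be uniform in $\mathbb F_q^{r\times k}$. Every $k\times k$ submatrix of $\ve G\ve M$ is uniform, and hence singular with probability at most $2/q$. The last claim follows from the union bound.
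\end{IEEEproof}

\section{Proof of Theorem \ref{thm:sumset}}
\label{sec:proof}

We need three lemmas. The first is a familiar property of erasure channels.

\begin{lemma}[Convexity]
\label{lem:convex}
The functions $\Delta_j$ and $\Gamma$ are nondecreasing and convex, and they vanish at zero. Moreover,
\begin{align}
\Gamma'(\theta)=\sum_i\Delta(X_i|\ve W,\ve X_{A_\theta\setminus\{i\}}),\qquad
\theta\sum_i\Delta(T_{j,i})\le\Delta_j(\theta).
\label{eq:derivative}
\end{align}
\end{lemma}

\begin{IEEEproof}
For any set function $f$, the derivative of $\E f(A_\theta)$ is $\sum_i\E[f(A_\theta\cup\{i\})-f(A_\theta\setminus\{i\})]$. This gives the formula for $\Gamma'$. Each term is nonnegative. It increases with the set $A_\theta$ by (\ref{eq:cond}), since the letters are independent under the reference distribution. The same argument applies to $\Delta_j$, and $\Delta_j'(0)=\sum_i\Delta(T_{j,i})$.
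\end{IEEEproof}

The second lemma compares two memoryless channels. For $a=0$ it is the usual tensorization of the less noisy order; see \cite{PW}.

\begin{lemma}[Comparison with an error term]
\label{lem:compare}
Let $\mathsf E,\mathsf F$ be channels acting on one letter, let $V$ be a function of the letter, and let $a\ge0$. Suppose that
\[
d_{\mathsf E}\le d_{\mathsf F}+a\,(d_X-d_V).
\]
Let $\ve E,\ve F,\ve V$ be the results of applying them to each letter of $\ve X$, with independent noise. Put $O_i=(E_1,\ldots,E_{i-1},F_{i+1},\ldots,F_n)$. Then
\[
\Delta(\ve E)\le\Delta(\ve F)+a\sum_i\Delta(X_i|\ve V,O_i).
\]
\end{lemma}

\begin{IEEEproof}
Replacing $F_i$ by $E_i$ one index at a time gives
\[
\Delta(\ve E)-\Delta(\ve F)=\sum_i\big[\Delta(E_i|O_i)-\Delta(F_i|O_i)\big].
\]
Let $\nu_i$ be the actual conditional distribution of $X_i$ given $O_i$. Under the reference distribution $X_i$ is independent of $O_i$, so the $i$-th term equals $\E[d_{\mathsf E}(\nu_i)-d_{\mathsf F}(\nu_i)]$. By assumption this is at most
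\[
a\,\E[d_X(\nu_i)-d_V(\nu_i)]=a\,\Delta(X_i|V_i,O_i)\le a\,\Delta(X_i|\ve V,O_i),
\]
where the last step uses (\ref{eq:cond}).
\end{IEEEproof}

We now introduce the auxiliary observer. Fix $j$ and $\theta\in[0,1]$. Put $\beta=1-\theta$, $A=A_\theta$, $B=[1:n]\setminus A$ and
\[
\ve J:=(A,\ve W_A,\ve T_{-j,B}).
\]

\begin{lemma}[The auxiliary observer]
\label{lem:observer}
We have
\begin{align}
\Delta(\ve W)+\Gamma(\beta)\le\Delta(\ve T_j)-\Delta_j(\theta)+\Delta(\ve J).
\label{eq:observer}
\end{align}
\end{lemma}

\begin{IEEEproof}
Under the reference distribution, $\ve X_A$ and $\ve X_B$ are conditionally independent given $\ve J$. The sum $\ve W$ is a function of $(\ve J,\ve X_B)$, and $\ve T_{-j}$ is a function of $(\ve J,\ve X_A)$. So (\ref{eq:cond}) gives
\[
\Delta(\ve W|\ve J)\le\Delta(\ve W|\ve J,\ve T_{-j}).
\]
A letter is determined by its sum and any $L-1$ of its entries. Hence $(\ve W,\ve J)$ is equivalent to $(A,\ve W,\ve X_B)$, and the left side equals $\Delta(\ve W)+\Gamma(\beta)-\Delta(\ve J)$. Likewise $(\ve J,\ve T_{-j})$ is equivalent to $(A,\ve T_{j,A},\ve T_{-j})$, and together with $\ve W$ it is equivalent to $(A,\ve X)$. The users are independent under both distributions, so the right side equals $\Delta(\ve T_j)-\Delta_j(\theta)$.
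\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sumset}]
The observation $\ve J$ is the output of a memoryless channel $\mathsf J$ with $d_{\mathsf J}=\theta d_W+\beta d_{-j}$. We bound $\Delta(\ve J)$ in two ways.

\textit{First comparison.} Write (\ref{eq:rho}) as $d_W\le\rho d_{-j}+(1+\rho)(d_X-d_{-j})$. Then
\[
d_{\mathsf J}\le(\beta+\rho\theta)\,d_{-j}+(1+\rho)\theta\,(d_X-d_{-j}).
\]
Apply Lemma \ref{lem:compare} with $\mathsf E=\mathsf J$ and $\ve V=\ve T_{-j}$. For $\mathsf F$ take the channel that reveals $V$ with probability $\beta+\rho\theta$ and erases it otherwise. Given $\ve V$, the outputs of $\mathsf F$ carry no information, and the first $i-1$ outputs of $\mathsf J$ reveal exactly $\ve T_{j,A\cap[1:i-1]}$. By independence of the users and the chain rule,
\[
\theta\sum_i\Delta(X_i|\ve V,O_i)=\theta\sum_i\Delta(T_{j,i}|\ve T_{j,A\cap[1:i-1]})=\Delta_j(\theta).
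\]
Therefore
\[
\Delta(\ve J)\le\sum_{k\ne j}\Delta_k(\beta+\rho\theta)+(1+\rho)\Delta_j(\theta).
\]
For $\theta=\theta_0$ we have $\beta+\rho\theta=\theta_0$. Substitution in (\ref{eq:observer}) gives (\ref{eq:first}).

\textit{Second comparison.} Write (\ref{eq:rho}) instead as $d_{-j}\le\rho d_W+(1+\rho)(d_X-d_W)$. Then
\[
d_{\mathsf J}\le(\theta+\rho\beta)\,d_W+(1+\rho)\beta\,(d_X-d_W).
\]
Apply Lemma \ref{lem:compare} with $\mathsf E=\mathsf J$, $\ve V=\ve W$ and the channel $\mathsf F$ that reveals the sum with probability $\theta+\rho\beta$. Given $\ve W$, the first $i-1$ outputs of $\mathsf J$ reveal exactly $\ve X_{B\cap[1:i-1]}$. The chain rule gives $\beta\sum_i\Delta(X_i|\ve W,O_i)=\Gamma(\beta)$, so
\[
\Delta(\ve J)\le\Delta_W\big(1-(1-\rho)\beta\big)+(1+\rho)\Gamma(\beta).
\]
Take $\beta=t/(1-\rho)\le\beta_0$ and substitute in (\ref{eq:observer}):
\[
\Delta(\ve W)-\Delta_W(1-t)\le\Delta(\ve T_j)-\Delta_j(1-\beta)+\rho\,\Gamma(\beta).
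\]
By Lemma \ref{lem:convex}, $\Delta_j(1-\beta)\ge\Delta_j(\theta_0)$ and $\Gamma(\beta)\le(t/t_0)\Gamma(\beta_0)$. This gives (\ref{eq:second}).
\end{IEEEproof}

\section{Application to computation over multiple access channels}
\label{sec:computation}

Consider a memoryless MAC $P_{Y|X}$ with input $X\in\mathcal U^L$. The output alphabet is a finite set or a Euclidean space. Fixed symbol-wise maps from $\mathcal U$ to other input alphabets, such as those in the scheme of \cite{ZG}, are regarded as part of the channel. A \textit{computation code} of length $n$ consists of
\begin{itemize}
\item arbitrary codes $\mathcal C_1,\ldots,\mathcal C_L\subseteq\mathcal U^n$, from which the users send independent uniform codewords $\ve T_1,\ldots,\ve T_L$;
\item a decoder that maps the output $\ve Y$ to an estimate of the integer sum $\ve W$.
\end{itemize}
A rate tuple is achievable if there are such codes with at least these rates and with error probability tending to zero. For a probability vector $\mu$, let $C(\mu)$ be the supremum of $\sum_j\mu_jR_j$ over achievable tuples. Equal weights give the \textit{capacity per user}, which is $1/L$ times the sum capacity.

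\begin{definition}[$\epsilon$-adder channel]
\label{def:adder}
The MAC is an \textit{$\epsilon$-adder channel} if
\begin{enumerate}
\item[(i)] some map $\varphi$ into $\mathcal W$ satisfies $\mathbb P\{\varphi(Y)\ne w(x)|X=x\}\le\epsilon$ for all $x$, and
\item[(ii)] there are channels $Q,Q'$ with $P_{Y|X}(\cdot|x)=(1-\epsilon)Q(\cdot|w(x))+\epsilon Q'(\cdot|x)$ for all $x$.
\end{enumerate}
\end{definition}

Both conditions hold for every MAC whose output equals $w(x)$ with probability at least $1-\epsilon$ for each $x$. Thus the definition covers a full neighborhood of the noiseless adder channel. Condition (ii) is automatic if the output depends on the input only through the sum.

\begin{theorem}[Computation capacity at low noise]
\label{thm:capacity}
For all $q,L\ge2$ and $m\in(0,1/L]$ there is $\epsilon_0>0$ with the following property. For every $\epsilon$-adder channel with $\epsilon\le\epsilon_0$, and every probability vector $\mu$ with $\min_j\mu_j\ge m$,
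\begin{align}
C(\mu)=\max_{p_1,\ldots,p_L}\Phi(p),\qquad \Phi(p):=\sum_j\mu_jH(U_j)-H(W|Y).
\label{eq:capacity}
\end{align}
Here the inputs $U_j\sim p_j$ are independent, $W=\sum_jU_j$, and $Y$ is the output. Moreover, for every $n$ and all independent $\ve T_1,\ldots,\ve T_L$,
\begin{align}
\sum_j\mu_jH(\ve T_j)-H(\ve W|\ve Y)\le n\max_p\Phi(p).
\label{eq:nletter}
\end{align}
\end{theorem}

We use two more lemmas. The first is known in essence \cite{PP,LFPNG}; Appendix \ref{app:achieve} gives a short proof for our model. The second is proved in Appendix \ref{app:noise}.

\begin{lemma}[Achievable rates]
\label{lem:achieve}
For any MAC and any independent inputs, all rates with $0\le R_j<H(U_j)-H(W|Y)$ for every $j$ are achievable.
\end{lemma}

\begin{lemma}[Small noise]
\label{lem:noise}
Suppose that $P(x)\ge\pi>0$ for all $x$ and that condition (i) holds with $\epsilon<1$. Then $d_W\le d_Y+t\,d_X$ with $t=12q^L\pi^{-3/2}\sqrt\epsilon$, where $d_Y$ refers to the channel $P_{Y|X}$.
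\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:capacity}]
Throughout the proof, ``small $\epsilon$'' means small in terms of $q,L,m$ only.

\textbf{Choice of the reference distribution.} Let $p$ maximize $\Phi$, and take $P=p_1\times\cdots\times p_L$. By (i) and Fano's inequality, every input distribution has
\[
H(W|Y)\le\eta:=h(\epsilon)+\epsilon L\log q,
\]
where $h$ is the binary entropy function and $\epsilon\le1/2$. Comparison with uniform inputs gives $H(p_j)\ge\log q-\eta/m$. For small $\epsilon$ we therefore have $H(p_j)>\eta$, and Lemma \ref{lem:achieve} shows that $C(\mu)\ge\Phi(p)$. We also have $p_j(u)\ge1/(2q)$ for all $j,u$. So we may take $\pi=(2q)^{-L}$ in Lemmas \ref{lem:rho} and \ref{lem:noise}, and the constants (\ref{eq:constants}) depend only on $q$ and $L$.

For reliable codes, $H(\ve W|\ve Y)=o(n)$ by Fano's inequality. It remains to prove (\ref{eq:nletter}). Let $P_{W|Y}$ be the posterior under $P$, and define
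\[
\ell(x):=\E\big[-\log P_{W|Y}(w(x)|Y)\,\big|\,X=x\big],\qquad
\psi(x):=-\sum_j\mu_j\log p_j(x_j)-\ell(x).
\]
Since $\ell\ge0$ and $\E_P\ell=H(W|Y)\le\eta$, we have $\ell\le\eta/\pi$. The definition of deficiency gives
\[
H(\ve T_j)=-\sum_i\E\log p_j(T_{j,i})-\Delta(\ve T_j),\qquad
H(\ve W|\ve Y)=\sum_i\E\,\ell(X_i)-\Delta(\ve W|\ve Y).
\]
Consequently
\begin{align}
\sum_j\mu_jH(\ve T_j)-H(\ve W|\ve Y)=\sum_i\E\,\psi(X_i)+\Xi,\qquad
\Xi:=\Delta(\ve W|\ve Y)-\sum_j\mu_j\Delta(\ve T_j).
\label{eq:identity}
\end{align}
Put $\Lambda:=\sum_j\mu_j\Delta_j(\theta_0)$ and $\Gamma_0:=\Gamma(\beta_0)$. We will show that, for small $\epsilon$,
\begin{align}
\Xi\le-\Lambda/3\qquad\text{and}\qquad\sum_i\E\,\psi(X_i)\le n\Phi(p)+\Lambda/3 .
\label{eq:twoclaims}
\end{align}
Together with (\ref{eq:identity}), these inequalities prove (\ref{eq:nletter}).

\textbf{Reduction to erasures.} Assume $\epsilon\le\beta_0/2$. By (ii), we can generate $\ve Y$ by drawing a set $N=A_\epsilon$, applying $Q'$ to $X_i$ for $i\in N$, and applying $Q$ to $W_i$ for $i\notin N$. Data processing and convexity give
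\begin{align}
\Delta(\ve W,\ve Y)\le\Delta(\ve W)+\Gamma(\epsilon)\le\Delta(\ve W)+\frac{\epsilon}{\beta_0}\Gamma_0 .
\label{eq:joint}
\end{align}
Next, write Lemma \ref{lem:noise} as $(1-t)d_W\le d_Y+t(d_X-d_W)$. For small $\epsilon$ we have $t\le t_0$. Apply Lemma \ref{lem:compare} with $\ve V=\ve W$, with $\mathsf F=P_{Y|X}$, and with the channel $\mathsf E$ that reveals the sum with probability $1-t$. We obtain
\begin{align}
\Delta_W(1-t)-\Delta(\ve Y)&\le t\sum_i\Delta(X_i|\ve W,Y_{i+1},\ldots,Y_n)\notag\\
&\le t\sum_i\Delta(X_i|\ve W,\ve X_{N\setminus\{i\}})
=t\,\Gamma'(\epsilon)\le\frac{2t}{\beta_0}\Gamma_0 .
\label{eq:output}
\end{align}
For the second inequality, first add $\ve X_{N\setminus\{i\}}$ to the conditioning by (\ref{eq:cond}). Then remove $Y_{i+1},\ldots,Y_n$, which are generated from the other conditioning variables with independent noise. The last two steps use Lemma \ref{lem:convex} and its consequence $\Gamma'(\epsilon)\le\Gamma_0/(\beta_0-\epsilon)$.

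\textbf{Cancellation of the error terms.} Average (\ref{eq:second}) over $j$ with weights $\mu_j$, and use (\ref{eq:joint}) and (\ref{eq:output}). This gives
\begin{align}
\Xi\le-\Lambda+\gamma\,\Gamma_0,\qquad\gamma:=\frac{\rho t}{t_0}+\frac{\epsilon+2t}{\beta_0}.
\label{eq:xi1}
\end{align}
Average (\ref{eq:first}) in the same way. Using (\ref{eq:joint}), $\Delta(\ve Y)\ge0$ and $\sum_k\Delta_k(\theta_0)\le\Lambda/m$, we get
\begin{align}
\Xi\le\Lambda/m-\Gamma_0/2 .
\label{eq:xi2}
\end{align}
Adding $2\gamma$ times (\ref{eq:xi2}) to (\ref{eq:xi1}) yields
\[
(1+2\gamma)\,\Xi\le-(1-2\gamma/m)\Lambda .
\]
For small $\epsilon$ we have $\gamma\le m/4$, and the first claim in (\ref{eq:twoclaims}) follows.

\textbf{The single-letter terms.} Let $\nu=\nu_1\times\cdots\times\nu_L$ with $\nu_j=p_j+h_j$, and expand $\E_\nu\psi$ multilinearly in $h_1,\ldots,h_L$. The constant term is $\Phi(p)$. Identity (\ref{eq:identity}) with $n=1$ and the maximality of $p$ give
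\[
\E_\nu\psi\le\Phi(p)+\sum_j\mu_j\KL(\nu_j\|p_j).
\]
The last sum is of second order in the $h_j$, and $p$ has full support. Hence the linear terms of the expansion vanish.

Each $h_j$ sums to zero, so only $\ell$ contributes to the terms that involve two or more of the $h_j$. There are fewer than $2^L$ such terms. Each is at most $(\eta/\pi)2^{L-2}\max_j\|h_j\|_1^2$ in absolute value. By Pinsker's inequality,
\[
\E_\nu\psi\le\Phi(p)+\frac{4^L\eta}{2\pi}\sum_j\KL(\nu_j\|p_j).
\]
The distribution of each $X_i$ is a product, so we may apply this bound to it. Sum over $i$, and use (\ref{eq:derivative}) with $\theta_0\ge1/2$:
\[
\sum_i\E\,\psi(X_i)\le n\Phi(p)+\frac{4^L\eta}{\pi m}\Lambda .
\]
For small $\epsilon$ the coefficient of $\Lambda$ is at most $1/3$. This proves the second claim in (\ref{eq:twoclaims}).
\end{IEEEproof}

The constants in this proof are crude. In the simplest case the same argument gives a useful explicit range.

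\begin{theorem}[Binary adder channel with erasures]
\label{thm:binary}
Let $\mathcal U=\{0,1\}$ and $L=2$. Let the receiver see the integer sum, erased with probability $\epsilon$. The capacity per user is $1-3\epsilon/2$ bits if $0\le\epsilon\le1/30$. It is at most $\frac{57}{58}(1-\epsilon)$ bits if $1/30\le\epsilon\le1$.
\end{theorem}

\begin{IEEEproof}
Lemma \ref{lem:achieve} with uniform inputs gives the achievability. For the converse, first let $\epsilon\le1/30$. Use the uniform reference distribution, equal weights and the constants (\ref{eq:binaryconstants}). Identity (\ref{eq:identity}) holds for any reference distribution, and now $\Delta(\ve W|\ve Y)=\Delta(\ve W)-\Delta_W(1-\epsilon)$. Theorem \ref{thm:sumset} with $t=\epsilon$ gives
\[
\Xi\le\tfrac74\Lambda-\Gamma_0,\qquad \Xi\le-\Lambda+15\epsilon\,\Gamma_0\le-\Lambda+\tfrac12\Gamma_0 .
\]
Eliminating $\Gamma_0$, we find $\Xi\le-\Lambda/12$. If $\mathbb P\{T_{j,i}=1\}=\frac12+b_{j,i}$, then
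\[
\E\,\psi(X_i)=\big(1-\tfrac32\epsilon-2\epsilon\,b_{1,i}b_{2,i}\big)\log2 .
\]
By Pinsker's inequality and (\ref{eq:derivative}),
\[
\sum_i2|b_{1,i}b_{2,i}|\le\tfrac12\sum_i\big(\Delta(T_{1,i})+\Delta(T_{2,i})\big)\le\tfrac54\Lambda .
\]
Since $\frac54\epsilon\log2<\frac1{12}$, we conclude that all independent $\ve T_1,\ve T_2$ satisfy
\begin{align}
\tfrac12\big(H(\ve T_1)+H(\ve T_2)\big)\le n\big(1-\tfrac32\epsilon\big)\log2+H(\ve W|\ve Y).
\label{eq:binary}
\end{align}
The first claim follows by Fano's inequality.

For larger $\epsilon$, generate the unerased set in two stages. Draw $A=A_\theta$ with $\theta=\frac{30}{29}(1-\epsilon)$, and then erase each index of $A$ with probability $1/30$. For each value of $A$, apply (\ref{eq:binary}) with erasure probability $1/30$ to $\ve T_{1,A}$ and $\ve T_{2,A}$. We also have
\[
H(\ve T_j|A,\ve T_{j,A})=H(\ve W|A,\ve W_A,\ve T_{-j})\le H(\ve W|\ve Y).
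\]
Averaging over $A$ gives $\frac12(H(\ve T_1)+H(\ve T_2))\le\frac{19}{20}\theta n\log2+2H(\ve W|\ve Y)$. Since $\frac{19}{20}\theta=\frac{57}{58}(1-\epsilon)$, the second claim follows.
\end{IEEEproof}

Some restriction on $\epsilon$ is needed. Decoding both codewords achieves $3(1-\epsilon)/4$ bits per user, which exceeds $1-3\epsilon/2$ when $\epsilon>1/3$. We do not know whether the formula holds up to $1/3$.

\begin{remark}[Uniform inputs]
Let $H_u$ be the value of $H(W|Y)$ for uniform inputs. These inputs give the rate $\log q-H_u=I(W;Y)-D$ stated in \cite[Theorem 4]{ZG}. Under the assumptions of Theorem \ref{thm:capacity}, $C(\mu)$ exceeds this rate by at most $(LqH_u)^2/(2m)$. To see this, let $s$ be the largest $\ell_1$ distance of a $p_j$ from the uniform distribution. Then $P(x)\ge(1-Lqs)q^{-L}$ for all $x$, so concavity and nonnegativity give $H(W|Y)\ge(1-Lqs)H_u$. Pinsker's inequality gives $\sum_j\mu_jH(p_j)\le\log q-ms^2/2$. Now maximize over $s$.
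\end{remark}

\begin{remark}[Which codes attain the rate]
The rate of \cite[Theorem 4]{ZG} is achievable by Lemma \ref{lem:achieve}, but in general not by the random linear codes over $\mathbb F_q$ used in its proof. Suppose that the sum is erased with probability $\epsilon>0$. Take cosets of nested $\theta_0$-uniform linear codes; random linear codes with rates above $\theta_0\log q$ are of this kind. Put $\ve S=\ve W\bmod q$. Corollary \ref{cor:size} and its proof give $H(\ve W|\ve S)\ge nD-o(n)$ and $\sum_iH(W_i|S_i)\le nD+o(n)$. Hence
\[
H(\ve W|\ve Y)\ge H(\ve W|\ve S)-(1-\epsilon)\sum_iH(W_i|S_i)\ge\epsilon nD-o(n),
\]
and the error probability does not vanish. The analysis in \cite{ZG} treats the sum of two other codewords as independent of the output. This fails when that sum agrees with the true one modulo $q$. The codes in Appendix \ref{app:achieve} avoid the difficulty by taking parity checks modulo a larger prime.
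\end{remark}

\appendices

\section{Proof of Lemma \ref{lem:rho}}
\label{app:rho}

Put $\Sigma=(d_X-d_W)+(d_X-d_{-j})$. We must show that $d_X\le\Sigma/(1-\rho)$.

Let $g=\sqrt{\nu/P}$. Jensen's inequality gives $\KL(\nu\|P)\ge-2\log\E_Pg\ge1-(\E_Pg)^2=\mathrm{Var}_P(g)$. Applying this conditionally on a function $V$ of the letter, we get
\[
d_X-d_V\ge\E_P\mathrm{Var}_P(g|V)\ge\frac\pi2\big(g(x)-g(x')\big)^2\qquad\text{whenever }V(x)=V(x').
\]
Thus $g$ changes by at most $\sqrt{2\Sigma/\pi}$ if we alter entry $j$ of a letter or exchange two entries. Any letter can be turned into any other by fewer than $2L$ such moves: for each $k\ne j$, write the desired value in entry $j$ and exchange it with entry $k$, and finally set entry $j$. Hence $\max g-\min g\le2L\sqrt{2\Sigma/\pi}$, and $\mathrm{Var}_P(g)\le2L^2\Sigma/\pi$. Since $g^2\le1/\pi$,
\[
d_X\le\mathrm{Var}_P(g^2)\le\frac4\pi\mathrm{Var}_P(g)\le\frac{8L^2}{\pi^2}\Sigma .
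\]

In the binary case we may take $j=1$. For $a,b\ge0$ let
\[
\lambda(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}.
\]
Then $\Sigma=\lambda(\nu_{00},\nu_{10})+\lambda(\nu_{10},\nu_{01})+\lambda(\nu_{01},\nu_{11})$. Let $Z=x_1\oplus x_2$. Under $P$ it is independent of $x_2$, so $d_Z+d_{-1}\le d_X$. Therefore
\[
d_X\le(d_X-d_{-1})+(d_X-d_Z)=\Sigma+\lambda(\nu_{00},\nu_{11}).
\]
Endres and Schindelin \cite{ES} proved that $\sqrt\lambda$ satisfies the triangle inequality on the nonnegative reals. With the Cauchy--Schwarz inequality this gives $\lambda(\nu_{00},\nu_{11})\le3\Sigma$. So $d_X\le4\Sigma$, as required.

\section{Proof of Lemma \ref{lem:achieve}}
\label{app:achieve}

Fix $\delta>0$ and a prime $\kappa>\max\mathcal W-\min\mathcal W$. Let $r=\lceil n(H(W|Y)+2\delta)/\log\kappa\rceil$, and choose $\ve H$ uniformly in $\mathbb F_\kappa^{r\times n}$. Draw independent vectors $\ve U_j$ with i.i.d.\ entries of distribution $p_j$, and send them over the channel. Call the type of $\ve U_j$ together with its syndrome $\ve H\ve U_j\bmod\kappa$ its \textit{label}. Given $\ve H$ and the labels, the $\ve U_j$ are independent, and $\ve U_j$ is uniform on the set $\mathcal C_j$ of sequences with its label.

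There are at most $M=(n+1)^q\kappa^r$ labels. With probability tending to one, the label of $\ve U_j$ has probability at least $e^{-n\delta}/M$ given $\ve H$, and $\ve U_j$ has probability at most $e^{-n(H(U_j)-\delta)}$. The ratio of these two probabilities is $|\mathcal C_j|$. So for large $n$ the rate of $\mathcal C_j$ is then at least $H(U_j)-H(W|Y)-5\delta$.

The decoder lists all $\ve w\in\mathcal W^n$ with $\prod_iP_{W|Y}(w_i|Y_i)\ge e^{-n(H(W|Y)+\delta)}$. It outputs a member whose syndrome is the sum of the $L$ syndromes. The list has at most $e^{n(H(W|Y)+\delta)}$ members and contains the true sum with probability tending to one. Every other member differs from the true sum modulo $\kappa$, so it has the same syndrome with probability $\kappa^{-r}$. The error probability, averaged over $\ve H$ and the labels, therefore tends to zero. By Markov's inequality, some fixed choice of $\ve H$ and the labels gives both the stated rates and a vanishing error probability.

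\section{Proof of Lemma \ref{lem:noise}}
\label{app:noise}

By data processing we may assume that $Y=\varphi(Y)$ takes values in $\mathcal W$. For probability vectors $a$ and $a+u$, where $a$ has full support, Taylor's formula gives
\[
\KL(a+u\|a)=\int_0^1(1-s)\sum_w\frac{u_w^2}{a_w+su_w}\,ds .
\]
Let $a$ and $a+u$ be the distributions of the sum under $P$ and $\nu$. Let $a'$ and $a'+u'$ be those of $Y$. Put $\sigma=\|\nu-P\|_1$. Fix $w$ and $s<1$, and write $z=a_w+su_w$, so that $(1-s)\pi\le z\le1$.

By condition (i), $|u'_w-u_w|\le\epsilon\sigma$ and $a'_w+su'_w\le z+\epsilon$. Since $|u_w|\le\sigma$, we have $(u'_w)^2\ge u_w^2-2\epsilon\sigma^2$. Hence
\[
\frac{u_w^2}{z}-\frac{(u'_w)^2}{a'_w+su'_w}
\le\frac{\sigma^2}{z}\Big(\frac{\epsilon}{z+\epsilon}+2\epsilon\Big)
\le\frac{3\sigma^2\sqrt\epsilon}{z^{3/2}}
\le\frac{3\sigma^2\sqrt\epsilon}{\big((1-s)\pi\big)^{3/2}} .
\]
Multiply by $1-s$, integrate, and sum over the at most $q^L$ values of $w$. This gives $d_W-d_Y\le6q^L\pi^{-3/2}\sqrt\epsilon\,\sigma^2$. Pinsker's inequality $\sigma^2\le2d_X$ completes the proof.

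\end{document}
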